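# Unavoidable stationary points on the space of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao represented strictly feasible linear programs by points of the Grassmannian $G(n,m)$ and studied a universal differential equation whose attraction regions correspond to optimal bases. Its stationary set has dimension $D=m(n-m)-\min\{m,n-m\}$. For $2\le m\le n-2$, we determine how far this dimension can be lowered by another equation with the same attraction regions. If $\min\{m,n-m\}\ge3$ and $n\ge7$, the least dimension is $D-3$ for $C^1$ or $C^\infty$ equations, $D-2$ for real-analytic or polynomial equations, and $D$ for $C^1$ equations whose stationary set is locally a manifold. We also find the exact values in the remaining cases. They are never below $(m-1)(n-m-1)$. In particular, no $C^1$ equation with isolated stationary points has these attraction regions.

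**Keywords:** Linear programming, Grassmannian, Attraction region, Stationary point, Lower bound.

**AMS subject classification:** 90C05, 37C10, 14M15.

## 1 Introduction

A differential equation can solve all linear programs (LP) of a given size at once. Zhao [10] associated with each strictly feasible instance a projection matrix $M\in G(n,m)$ and studied an equation $M'=h(M)$, originating in [8], whose coefficients do not depend on the instance. There is one stable point for each basis, and the attraction regions sort the instances by their optimal bases. This study was continued in [11].

The equation also has many unstable stationary points. They fill manifolds of dimension up to
$$D=m(n-m)-\min\{m,n-m\},$$
in a space of dimension $m(n-m)$. These manifolds account for the zero eigenvalues found in [10]. One may suspect that they are a defect of the logarithmic barrier, from which $h$ is derived, and that a better equation would have finitely many stationary points. The most attractive candidate is the gradient flow of a Morse function. It would be one way to answer the question in [10, §6.1] of whether the attraction regions can be defined geometrically.

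We show that almost all of the degeneracy is forced by the regions themselves. Let $2\le m\le n-2$ and
$$E=(m-1)(n-m-1).$$
Among the vector fields with the same attraction regions as $h$, the least dimension of the stationary set is as follows.

| Class of vector fields | Least dimension |
|---|---|
| $C^1$, stationary set locally a manifold | $D$ |
| real-analytic, or polynomial | $\max\{E,D-2\}$ |
| $C^1$, or $C^\infty$, when $\min\{m,n-m\}\ge3$ | $\max\{E,D-3\}$ |
| $C^1$, or $C^\infty$, when $\min\{m,n-m\}=2$ | $E$ |

For example, $G(20,10)$ has dimension 100 and the stationary set of $h$ has dimension 90. A polynomial equation can reach 88, a smooth one can reach 87, and neither can go lower.

We know of no earlier lower bound for this problem, and of no earlier equation improving on $D$. The flows of Bayer and Lagarias [1] and Brockett [3] are built from the data of a single instance, so they are not subject to our bounds. Richert and Cortés [5] prove an impossibility result of a different kind, on input-to-state stability of dynamics for LP.

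The lower bounds use an idea of Whitney [9]: a $C^1$ motion that preserves four hypersurfaces of a pencil must preserve their cross-ratio. Vector fields tangent to a singular hypersurface were studied systematically by Saito [6]. We also use parallel displacements of facets, as in the work of Shephard [7] and McMullen [4] on decomposition of polytopes. Our task is to find large families of instances that are pinned down by projective invariants of the adjacent regions, and to show that no larger families exist.

Section 2 defines the problem and gives a family of equations with the required attraction regions. Section 3 derives the conditions that the boundaries impose on a vector field. Section 4 proves the lower bounds, and Section 5 attains them. Section 6 lists some open questions.

## 2 Equations with prescribed attraction regions

Throughout, $2\le m\le n-2$ and $d=n-m$. We write $\mathbf 1$ for the vector of ones and $[x]$ for the diagonal matrix of $x$. For an index set $\sigma$, $\mathbf 1_\sigma$ is its indicator vector, $R^\sigma$ is the space of vectors supported on $\sigma$, and $M_\sigma$ consists of the columns of $M$ indexed by $\sigma$. Dimension means Hausdorff dimension. For basic facts on semialgebraic sets, see [2].

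Let $G(n,m)$ be the manifold of symmetric $n\times n$ projection matrices of rank $m$. A point $M$ represents the problem of minimizing $\mathbf 1^Tx$ over
$$P(M)=\{x\ge0 \mid Mx=M\mathbf 1\}.$$
The dual feasible slacks form $P(I-M)$. For $\delta\in R^n$, put
$$\Phi(M,\delta)=(I-M)[\delta]M+M[\delta](I-M).$$
This is the velocity at $t=0$ of the projection onto $e^{t[\delta]}\operatorname{im}M$. It vanishes iff $[\delta]$ commutes with $M$. Zhao's vector field is $h(M)=\Phi(M,M\mathbf 1)$.

We denote by $\Sigma(v)$ the set of stationary points of a vector field $v$. We call $\Sigma(v)$ **regular** if it is a $C^1$ submanifold near each of its points.

**Theorem 2.1** ([10, Theorem 3.5 and Lemma 4.7]) *A point $M$ is in $\Sigma(h)$ iff it is block diagonal for a partition $\{J,K\}$ of the indices and $M\mathbf 1=\mathbf 1_J$. If the blocks have sizes $n_J,n_K>0$ and ranks $m_J,m_K$, such points form a compact manifold of dimension*
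$$(m_J-1)(n_J-m_J)+m_K(n_K-m_K-1).\tag{2.1}$$
*The other stationary points form the manifolds $G_1=\{M\mid M\mathbf 1=\mathbf 1\}$ and $G_0=\{M\mid M\mathbf 1=0\}$, with*
$$\dim G_1=E+m-1,\qquad \dim G_0=E+d-1.$$

The four factors in (2.1) are nonnegative. The first and third add up to $m-1$, and the other two add up to $d-1$. Hence (2.1) is at most $E$, and $\Sigma(h)$ is regular of dimension $D$.

Let $B$ be a set of $m$ indices and $N$ its complement. If $M_B$ has independent columns, then $\operatorname{im}M$ is the row space of a unique matrix $(I,W)$, with columns ordered as $(B,N)$. This defines a chart $M\mapsto W\in R^{m\times d}$. The basic solutions are
$$x_B=\mathbf 1+W\mathbf 1,\qquad s_N=\mathbf 1-W^T\mathbf 1.$$
Let $\mathcal R_B$ be the part of the chart where $x_B>0$ and $s_N>0$. It consists of the instances for which $B$ is a nondegenerate optimal basis. The union of these open sets is dense. The duality map $M\mapsto I-M$ sends $W$ to $-W^T$, and so sends $\mathcal R_B\subset G(n,m)$ to $\mathcal R_N\subset G(n,d)$.

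**Definition 2.2** *A $C^1$ vector field on $G(n,m)$ is **faithful** if each $\mathcal R_B$ is invariant under its flow in both time directions. It is a **solver** if, for each $B$, the solutions converging to $[\mathbf 1_B]$ are exactly those starting in $\mathcal R_B$.*

Every solver is faithful. We will prove the lower bounds for faithful fields and attain them with solvers.

**Definition 2.3** *A vector $u$ is **safe** at $M$ if, for every vertex $x$ of $P(M)$, we can write $u=M\tilde x$ with $|\tilde x|\le x/4$ componentwise. A map $u:G(n,m)\to R^n$ is safe if $u(M)$ is safe at each $M$. For such a map, put*
$$Z(u)=\{M\in G_1\mid \Phi(M,u(M))=0\}.$$

The safe vectors at $M$ form a closed convex subset of $\operatorname{im}M$ containing $0$.

**Lemma 2.4** *Let $u$ and $u^*$ be safe $C^1$ maps on $G(n,m)$ and $G(n,d)$, respectively. Then*
$$v(M)=\Phi(M,\delta),\qquad \delta=M\mathbf 1+u(M)+u^*(I-M),\tag{2.2}$$
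*is a solver, $\Sigma(v)\subseteq\Sigma(h)$, and*
$$\dim\Sigma(v)\le\max\{E,\ \dim Z(u),\ \dim Z(u^*)\}.$$

*Proof.* At $M\in\mathcal R_B$, the basic solutions $x$ and $s$ are vertices of $P(M)$ and $P(I-M)$. Write $u=M\tilde x$ and $u^*=(I-M)\tilde s$ as in Definition 2.3. Then
$$\delta_B+W\delta_N=x_B+\tilde x_B,\qquad \delta_N-W^T\delta_B=\tilde s_N.$$
Along a solution, $W_{ij}'=(\delta_j-\delta_i)W_{ij}$. Therefore, for $i\in B$ and $j\in N$,
$$x_i'=(1-\delta_i)x_i+\tilde x_i,\qquad s_j'=\delta_js_j-\tilde s_j.$$
Since $\delta$ is bounded, the solution stays in a compact subset of $\mathcal R_B$ on every bounded time interval. Thus $v$ is faithful. Moreover,
$$\Big(\frac{W_{ij}}{x_is_j}\Big)'=\Big(-1-\frac{\tilde x_i}{x_i}+\frac{\tilde s_j}{s_j}\Big)\frac{W_{ij}}{x_is_j},$$
and the coefficient is at most $-1/2$. As $\mathbf 1^Tx_B+\mathbf 1^Ts_N=n$, we obtain $W\to0$, that is, $M\to[\mathbf 1_B]$. Conversely, a solution with this limit enters $\mathcal R_B$, so it started there.

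Now let $v(M)=0$. Then $M$ is block diagonal with respect to the level sets of $\delta$. On a level set $L$ with value $\lambda$,
$$u_L=(\lambda-1)(M\mathbf 1)_L,\qquad u^*_L=\lambda((I-M)\mathbf 1)_L.$$
Suppose $(M\mathbf 1)_L\ne0$, and take a vertex $x$ of $P(M)$. Then $x_L\ne0$. The columns of $M$ on the support of $x$ are independent, so $\tilde x_L=(\lambda-1)x_L$. Hence $|\lambda-1|\le1/4$. In the same way, $((I-M)\mathbf 1)_L\neq0$ implies $|\lambda|\le1/4$. These cannot both hold, so $M\in\Sigma(h)$ by Theorem 2.1.

If $M\in G_1$, the only vertex of $P(I-M)$ is $0$, so $u^*=0$. Thus $\Sigma(v)\cap G_1=Z(u)$. Similarly, $\Sigma(v)\cap G_0=\{I-M\mid M\in Z(u^*)\}$. The rest of $\Sigma(h)$ has dimension at most $E$. □

Taking $u=u^*=0$ confirms that the sets $\mathcal R_B$ are the attraction regions of $h$.

## 3 Conditions imposed by the boundaries

For the lower bounds it is convenient to write instances in inequality form:
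$$\min\ c^Tz\quad\text{s.t.}\quad \ell_i(z)=b_i+a_i^Tz\ge0,\quad i=1,\dots,n,\qquad z\in R^d.$$
Let $C$ be the matrix with rows $a_i^T$. Let $\mathcal D$ be the open set of data $\zeta=(C,b,c)$ for which $C$ has rank $d$ and both the problem and its dual are strictly feasible.

The function $c^Tz-\sum\log\ell_i(z)$ has a unique minimizer $z^*$, which depends analytically on $\zeta$. Define $\pi(\zeta)\in G(n,m)$ to be the projection with kernel $\operatorname{im}([\ell(z^*)]^{-1}C)$.

The map $\pi$ is unchanged by affine changes of the variable $z$ and by positive scalings of the $\ell_i$. These operations bring any $\zeta$ to the form $(C,\mathbf 1,C^T\mathbf 1)$. For such data, $\pi$ is the projection with kernel $\operatorname{im}C$, and it represents the same LP. Hence $\pi$ is an analytic submersion onto $G(n,m)$. Also $\pi^{-1}(G_1)=\{c=0\}$, and on this set the feasible region is a polytope.

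Let $v$ be faithful. A **lift** of $v$ is a $C^1$ vector field $X$ on $\mathcal D$ with $(\nabla\pi)X=v\circ\pi$. The pseudoinverse of $\nabla \pi$ provides a lift. When $v$ is analytic, we use only analytic lifts. We write $Xf$ for the derivative of a function $f$ along $X$, and $\dot f$ for its value at the point under consideration.

The invariance of $\pi$ shows that any field
$$(C,b,c)\mapsto(CK+[\lambda]C,\ Ct+[\lambda]b,\ K^Tc)\tag{3.1}$$
with constant $K,\lambda,t$ can be subtracted from a lift to give another lift. Taking $K=-\gamma I$ and $\lambda=\gamma\mathbf 1$, we get
$$c=0,\quad X(\zeta)=(0,\ Ct+\gamma b,\ 0)\quad\Longrightarrow\quad v(\pi(\zeta))=0.\tag{3.2}$$

Let $N$ be a set of $d$ indices for which the row submatrix $C_N$ is nonsingular. Define
$$z^N=-C_N^{-1}b_N,\qquad x_i^N=\ell_i(z^N)\ \ (i\notin N),\qquad s^N=C_N^{-T}c.$$
Then $(C,z^N,x^N,s^N)$ are coordinates on $\{\det C_N\ne0\}$. If $B$ is the complement of $N$, then $\pi^{-1}(\mathcal R_B)=\{x^N>0,\ s^N>0\}$.

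We say that $X$ **respects** $f$ at $\zeta$ if $f(\zeta)=Xf(\zeta)=0$ and $\nabla(Xf)(\zeta)$ is a multiple of $\nabla f(\zeta)$.

**Lemma 3.1** *Let $\zeta=(C,b,0)\in\mathcal D$ with $C_N$ nonsingular. Let $f$ be a component of $x^N$ or $s^N$ that vanishes at $\zeta$. If $x^N(\zeta)\ge0$, or if $X$ is analytic, then $X$ respects $f$ at $\zeta$.*

*Proof.* Consider the points where $f=0$ and all other components of $(x^N,s^N)$ are positive. There $Xf=0$, since otherwise a solution would enter or leave $\pi^{-1}(\mathcal R_B)$. These points form a relatively open subset of the hypersurface $\{f=0\}$, so $X$ respects $f$ at each of them. If $x^N(\zeta)\ge0$, then $\zeta$ is a limit of such points. The claim follows because $Xf$ is $C^1$ and $\nabla f\neq0$.

In the analytic case, add $\tau\ge0$ to each $b_i$ with $i\notin N$, except that $b_i$ is left unchanged if $f=x^N_i$. This ray lies in $\mathcal D\cap\{f=0\}$, and $x^N\ge0$ for large $\tau$. Thus $Xf$ and the $2\times2$ minors of $(\nabla(Xf),\nabla f)$ vanish for large $\tau$. By analyticity they vanish at $\tau=0$. □

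The next lemma is the form of Whitney's observation that we need.

**Lemma 3.2** *Let $F$ and $g_1,\dots,g_p$ be analytic maps from a neighborhood of $\zeta$ to $R^k$. Suppose that $F(\zeta)=0$, that $\nabla F(\zeta)$ has a right inverse $\Gamma$, and that the $g_j(\zeta)$ span $R^k$. If $X$ respects every $g_j^TF$ at $\zeta$, then at $\zeta$ we have $\dot F=0$ and*
$$\dot g_j+Kg_j\in\operatorname{span}\{g_j\}\quad\text{for all }j,\qquad\text{where } K=(\nabla(XF)\,\Gamma)^T.$$

*Proof.* We have $X(g_j^TF)=(Xg_j)^TF+g_j^TXF$. Evaluating at $\zeta$ gives $g_j^T\dot F=0$ for all $j$, so $\dot F=0$. Differentiating at $\zeta$ then gives
$$\dot g_j^T\nabla F+g_j^T\nabla(XF)=\lambda_jg_j^T\nabla F$$
for some $\lambda_j$. Multiply on the right by $\Gamma$. □

We say that a constraint **touches** if it vanishes at some feasible point.

**Lemma 3.3** *Let $\zeta=(C,b,0)\in\mathcal D$ with all $a_i\neq0$. Suppose that every constraint touches, or that $X$ is analytic. Then $\dot c=0$ and $\dot C=CK+[\lambda]C$ for some $K$ and $\lambda$. Consequently, $v$ has a lift whose value at $\zeta$ is of the form $(0,\dot b,0)$.*

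*Proof.* Consider all $N$ to which Lemma 3.1 applies. Every index $i$ belongs to one of them. In the analytic case, extend $a_i$ to any basis of rows. In the other case, $\ell_i$ vanishes at a vertex, and we extend $a_i$ by rows active at that vertex.

Each component of $s^N$ is $g^Tc$ for a column $g$ of $C_N^{-1}$. Apply Lemma 3.2 with $F=c$ to all these columns together. We obtain $\dot c=0$ and a single matrix $K$ such that
$$-C_N^{-1}\dot C_NC_N^{-1}+KC_N^{-1}=C_N^{-1}\Lambda_N$$
with each $\Lambda_N$ diagonal. Thus $\dot C_N=C_NK-\Lambda_NC_N$. So each row of $\dot C-CK$ is a multiple of the same row of $C$. For the last statement, subtract a field (3.1). □

At such an instance, a faithful field can only move the constraints parallel to themselves. We now find instances where even this is impossible.

## 4 Stationary points that cannot be removed

In this section $v$ is a faithful field.

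**Lemma 4.1** *Let $\zeta=(C,b,0)\in\mathcal D$ with all $a_i\ne0$. If all constraints but one vanish at a common feasible point, then $v(\pi(\zeta))=0$.*

*Proof.* We may assume that $\ell_1,\dots,\ell_{n-1}$ vanish at $z=0$. The feasible region is a polytope with interior, so $b_n>0$, the constraint $\ell_n$ touches, and $a_1,\dots,a_{n-1}$ span $R^d$. By Lemma 3.3, take a lift with $\dot C=0$ and $\dot c=0$.

Choose $N\subseteq\{1,\dots,n-1\}$ with $C_N$ nonsingular. Then $\dot b_i+a_i^T\dot z^N=0$ for all $i<n$. For $i\in N$ this follows from the definition of $z^N$, and for $i\notin N$ from Lemma 3.1. Hence $\dot b+C\dot z^N$ is a multiple of $b$, and (3.2) applies. □

**Example 1:** Write $z=(y,w)\in R\times R^{d-1}$. Let $\zeta_0$ have $c=0$ and
$$\ell_i=w_i\ \ (i<d),\qquad \ell_i=w_1\ \ (d\le i\le n-2),\qquad \ell_{n-1}=y,\qquad \ell_n=1-y-\mathbf 1^Tw.$$
This is a simplex with $m-1$ extra copies of one constraint. Put $N=\{1,\dots,d-1,n-1\}$ and $N'=\{1,\dots,d-1,n\}$. Near $\zeta_0$, define
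$$Y=\{c=0,\ x_i^N=0\text{ for }d\le i\le n-2\},$$
and define $Y'$ in the same way with $N'$. By Lemma 4.1, both sets lie in $\pi^{-1}(\Sigma(v))$.

The values of an affine function at the distinct points $z^N$ and $z^{N'}$ can be varied independently. So the components of $c$ and the functions $x_i^N,x_i^{N'}$, $d\le i\le n-2$, have independent gradients. Thus $Y$ and $Y'$ are manifolds of codimension $n-1$, and their tangent spaces at $\zeta_0$ span a space of codimension $d$. □

**Example 2:** Let $e\in\{1,2\}$, $d>e$, and $k=d-e+1$. Write $z=(y,w)\in R^e\times R^{d-e}$. Let $\zeta_e$ have $c=0$ and
$$\ell_i=w_i\ \ (i<k),\qquad \ell_k=\mathbf 1^Tw,\qquad \ell_j=1+\alpha_j^Ty-\mathbf 1^Tw\ \ (j>k).$$
For $e=1$, take $\alpha_j=\pm1$, with both signs occurring. For $e=2$, take the $m+1$ vectors $\alpha_j$ equally spaced on the unit circle. The feasible region is a polytope with interior, so $\zeta_e\in\mathcal D$. The redundant constraint $\ell_k$ vanishes on the $e$-dimensional face $w=0$.

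For nearby data, the flat $\{\ell_1=\dots=\ell_{k-1}=0\}$ is parametrized by $y$. Write the restriction of $\ell_j$ to it as $\beta_j+\alpha_j^Ty$, for $j\ge k$. The $\beta_j$ and $\alpha_j$ are now analytic functions of the data. Put
$$F=(\beta_k,\alpha_k)\in R^{e+1},\qquad Y_e=\{c=0,\ F=0\}.$$
Near $\zeta_e$, the set $Y_e$ is a manifold of codimension $d+e+1$. □

**Lemma 4.2** *Suppose that $e=1$ and $v$ is analytic, or that $e=2$, $d\ge3$ and $m\ge4$. Then $v\circ\pi$ vanishes on $Y_e$ near $\zeta_e$.*

*Proof.* Fix $\zeta\in Y_e$ near $\zeta_e$. After a change of variables that keeps $y$, we may assume $\ell_i=w_i$ at $\zeta$ for $i<k$. If $e=2$, the face $w=0$ is a polygon with one edge for each $j>k$, so every constraint touches. In both cases Lemma 3.3 gives a lift with $\dot C=0$ and $\dot c=0$. Subtracting a translation (3.1), we also arrange $\dot b_i=0$ for $i<k$. Then
$$\beta_j=b_j,\qquad \dot\beta_j=\dot b_j,\qquad \dot\alpha_j=0\qquad(j\ge k).$$

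Let $J$ range over the singletons $\{j\}$, $j>k$, if $e=1$, and over the pairs of adjacent edges if $e=2$. Let $y_J$ solve $\beta_j+\alpha_j^Ty=0$ for $j\in J$. Differentiation gives
$$\dot b_j+\alpha_j^T\dot y_J=0\qquad(j\in J).\tag{4.1}$$
For $N=\{1,\dots,k-1\}\cup J$, we have $x_k^N=g_J^TF$ with $g_J=(1,y_J)$. By Lemma 3.1, $X$ respects these functions at $\zeta$.

The vectors $g_J$ span $R^{e+1}$. Apply Lemma 3.2, taking the direction of $b_k$ as the first column of $\Gamma$. It gives $\dot b_k=0$ and $\dot g_J+Kg_J=\lambda_Jg_J$. Eliminating $\lambda_J$ by the first row, we obtain
$$\dot y_J=t+Hy_J+(\eta^Ty_J)\,y_J,\qquad \eta=\frac{\partial(X\alpha_k)}{\partial b_k}(\zeta),\tag{4.2}$$
where the vector $t$ and the matrix $H$ do not depend on $J$. We claim that $\eta=0$ and $H=\gamma I$ for a scalar $\gamma$.

Let $e=1$, so that $k=d$ and $H$ is already a scalar. Near $\zeta$, the function $\alpha_k$ equals $\det(a_1,\dots,a_d)$ times a nonvanishing analytic factor. When only $b_k$ varies, $c$ and this determinant remain zero. By Lemma 3.3, the velocity of $C$ at each such point has the form $CK+[\lambda]C$. Along such a velocity the derivative of a vanishing $d\times d$ minor is zero. Hence $X\alpha_k=0$ at all these points, and $\eta=0$.

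Let $e=2$, and let $y,y'$ be the ends of edge $j$. Subtract the two equations (4.1) for this edge and use (4.2). Since $\alpha_j^Ty=\alpha_j^Ty'=-\beta_j$, we get
$$\alpha_j^TH(y-y')-\beta_j\eta^T(y-y')=0.$$
The vector $y-y'$ is a nonzero multiple of $\Theta\alpha_j$, where $\Theta$ is rotation by a right angle. Thus the polynomial
$$\varphi(\alpha)=\alpha^TH\Theta\alpha-\eta^T\Theta\alpha$$
vanishes at the origin and at the $m+1\ge5$ points $\alpha_j/\beta_j$.

At $\zeta_2$ these $m+1$ points lie on the unit circle. A polynomial of degree at most two that vanishes at five points of a circle and at its center is zero. This is a full rank condition on the points, so it also holds for $\zeta$ near $\zeta_2$. Hence $\varphi=0$. It follows that $\eta=0$ and that $H\Theta$ is skew-symmetric, which means $H=\gamma I$.

In both cases, (4.1) now gives $\dot b_j=-\alpha_j^Tt+\gamma b_j$ for $j>k$. For $i\le k$, we have $\dot b_i=b_i=0$, and $\ell_i$ does not involve $y$. Therefore $\dot b=C\binom{-t}{0}+\gamma b$, and (3.2) applies. □

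**Theorem 4.3** *Let $v$ be a faithful vector field on $G(n,m)$, where $2\le m\le n-2$.*

*(i) $\dim\Sigma(v)\ge E$.*

*(ii) If $\min\{m,n-m\}\ge3$, then $\dim\Sigma(v)\ge D-3$.*

*(iii) If $v$ is real-analytic, then $\dim\Sigma(v)\ge D-2$.*

*(iv) If $\Sigma(v)$ is regular, then $\dim\Sigma(v)\ge D$.*

*Proof.* By duality assume $d\le m$, so that $D=md-d$. Suppose $\pi^{-1}(\Sigma(v))$ contains a manifold of codimension $j$. The restriction of $\pi$ to it has rank at least $md-j$, so $\Sigma(v)$ contains an embedded disc of that dimension.

The manifold $Y$ of Example 1 proves (i), since $md-(n-1)=E$. Lemma 4.2 proves (iii), and proves (ii) when $m\ge4$. If $m=d=3$, then (ii) follows from (i).

For (iv), $\pi^{-1}(\Sigma(v))$ is a manifold near $\zeta_0$, with the same codimension as $\Sigma(v)$ near $\pi(\zeta_0)$. It contains $Y$ and $Y'$, so this codimension is at most $d$. □

**Corollary 4.4** *For $2\le m\le n-2$, every faithful field has non-isolated stationary points. The sets $\mathcal R_B$ are not the attraction regions of the gradient flow of any $C^2$ Morse function, in any $C^1$ Riemannian metric.*

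*Proof.* We have $E\ge1$. Such a gradient field would be faithful and would have only isolated stationary points. □

## 5 Removing the other stationary points

By Lemma 2.4, it remains to find safe maps $u$ with $Z(u)$ small. We do not assume $d\le m$ here. We will take $u(M)=Q(M)\xi$, where $Q$ is a smooth matrix function and $\xi\in R^n$ is constant. Let $\rho(M)$ be the rank of the linear map $\xi\mapsto\Phi(M,Q(M)\xi)$.

**Lemma 5.1** *Let $S\subseteq G_1$ be semialgebraic of codimension at least $j$ in $G_1$. Suppose $\rho\ge m-1-j$ on $S$. Then $\dim(S\cap Z(Q\xi))\le E$ for almost every $\xi$.*

*Proof.* Put $r=m-1-j$, so that $\dim S\le E+r$. We may assume $r>0$. Split $S$ into finitely many smooth manifolds. Each is covered by countably many open pieces on which some $r$ fixed entries of $\Phi(M,Q(M)\xi)$ are independent linear forms in $\xi$. These entries define a submersion in $(M,\xi)$. By Sard's theorem, for almost every $\xi$ their common zeros in each piece form a submanifold of codimension $r$. □

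We need two observations about $G_1$.

First, suppose $M\in G_1$ has $\kappa$ indecomposable diagonal blocks, up to a permutation of the indices. The kernel of $\Phi(M,\cdot)$ consists of the vectors that are constant on each block. Hence
$$\rho(M)\ge\operatorname{rank}Q(M)-\kappa.\tag{5.1}$$
If $\kappa=1$, then $\rho(M)$ is the dimension of $\operatorname{im}Q(M)$ modulo $\mathbf 1$. The points of $G_1$ that split into two blocks, of ranks $m_1,m_2\ge1$ and coranks $d_1,d_2$, form a set of dimension
$$(m_1-1)d_1+(m_2-1)d_2\le\dim G_1-d.\tag{5.2}$$

Second, let $\bar A$ be an $(m-1)\times n$ matrix whose rows span $\operatorname{im}M\cap\mathbf 1^\perp$. Its columns are a Gale transform of the polytope
$$P(M)=\{x\ge0\mid \bar Ax=0,\ \mathbf 1^Tx=n\}.$$
The support of each vertex is a circuit of $\bar A$, that is, a minimal dependent set of columns.

Consider a semialgebraic condition on $\bar A$ that is invariant under row operations and positive column scalings. Its codimension in $G_1$ is at least its codimension among all $(m-1)\times n$ matrices. To see this, take the manifold of pairs $(\bar A,x)$ with $\bar A$ of full rank, $\bar Ax=0$ and $x>0$. It maps submersively onto an open set of matrices by $\bar A$, and onto $G_1$ by the row space of $\bar A[x]$. The condition has the same preimage under both maps.

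**Lemma 5.2** *There is a safe polynomial map $u$ with $\dim Z(u)\le\max\{E,\dim G_1-2\}$.*

*Proof.* For each set $\sigma$ of $m-1$ indices, let $f_\sigma(M)$ be the Gram determinant of the $m$ columns $(M_\sigma,M\mathbf 1)$. Put
$$Q(M)=\varepsilon\sum_\sigma\Big(\prod_{\tau\ne\sigma}f_\tau(M)\Big)M[\mathbf 1_\sigma]M.$$

Let $u=Q(M)\xi$ with $\|\xi\|\le1$, and let $x$ be a vertex of $P(M)$. Choose $B$ containing its support such that $M_B$ is a basis of $\operatorname{im}M$. Write $u=M\tilde x$ with $\tilde x\in R^B$. Fix $i\in B$ and put $\tau=B\setminus\{i\}$. Cramer's rule, in an orthonormal basis of $\operatorname{im}M$, gives
$$x_i=\frac{|\det(M_\tau,M\mathbf 1)|}{|\det M_B|},\qquad |\tilde x_i|=\frac{|\det(M_\tau,u)|}{|\det M_B|}.$$
The term $\sigma=\tau$ of $Q$ contributes nothing to the second numerator. Every other term contains the factor $f_\tau=\det(M_\tau,M\mathbf 1)^2$. All factors are bounded on $G(n,m)$. So one sufficiently small $\varepsilon>0$ makes $u$ safe everywhere.

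On $G_1$, $f_\sigma$ vanishes iff $\det\bar A_\sigma=0$. These minors are distinct irreducible polynomials, so two of them vanish together only in codimension at least two. Discard these points. Discard also the points with $\kappa>1$, which have codimension at least two by (5.2).

Where no minor vanishes, $\operatorname{im}Q=\operatorname{im}M$ and $\rho=m-1$. Where only $\det\bar A_\sigma$ vanishes, $\operatorname{im}Q=MR^\sigma$ and $\rho=\operatorname{rank}\bar A_\sigma=m-2$. Apply Lemma 5.1 with $j=0$ and $j=1$. □

Smooth maps can do better because they can be assembled from local pieces. A **local family** at $M_0\in G_1$ is a smooth family of subspaces $U(M)$ of constant dimension, defined near $M_0$ in $G(n,m)$, such that
$$U(M)\subseteq MR^\sigma\quad\text{for every vertex support }\sigma\text{ of }P(M_0).$$
The columns $M_\sigma$ are independent near $M_0$. If $|\sigma|=m$, then $MR^\sigma=\operatorname{im}M$. So only the degenerate vertices, those with $|\sigma|<m$, restrict a subspace of $\operatorname{im}M$. Let $\mu(M_0)$ be the largest dimension of a local family at $M_0$.

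**Lemma 5.3** *There is a $C^\infty$ matrix function $Q$ such that $Q\xi$ is safe whenever $\|\xi\|\le1$, and $\operatorname{rank}Q\ge\mu$ on $G_1$.*

*Proof.* Fix $M_0\in G_1$. For $M$ near $M_0$, the sets $P(M)$ are uniformly bounded, because $M\mathbf 1$ is close to $\mathbf 1$ and $(M\mathbf 1)^Tx\le n$ on $P(M)$. Every point of $P(M_0)$ is positive on some vertex support. By compactness there is $\theta>0$ with the following property: for $M$ near $M_0$, every $x\in P(M)$ is at least $\theta$ on some vertex support $\sigma$ of $P(M_0)$.

A vector $u$ in a local family can be written as $M\tilde x$ with $\tilde x\in R^\sigma$ and $\|\tilde x\|$ at most a constant times $\|u\|$. Thus all sufficiently short vectors of the family are safe, uniformly near $M_0$.

For each value of $\mu$, cover the corresponding subset of $G_1$ by countably many sets $\{\chi_l>0\}$. Here $\chi_l\ge0$ is smooth and compactly supported in a neighborhood as above, which carries a local family of that dimension. Let $\Pi_l(M)$ be the orthogonal projection onto this family. Number all the sets by $l=1,2,\dots$, and put
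$$Q=\sum_l\varepsilon_l\chi_l\Pi_l.$$
Choose $\varepsilon_l>0$ so small that the series converges in $C^\infty$ and $2^l\varepsilon_l\chi_l\Pi_l\xi$ is safe for $\|\xi\|\le1$. Then $Q\xi$ is safe by convexity. The terms are positive semidefinite, so the rank of $Q$ is at least the rank of each term. □

**Lemma 5.4** *If $d\ge3$, there is a safe $C^\infty$ map $u$ with $\dim Z(u)\le\max\{E,\dim G_1-3\}$.*

*Proof.* Use $Q$ from Lemma 5.3. We may discard subsets of $G_1$ of codimension at least three. By (5.2), these include the points with $\kappa>1$. By (5.1) and Lemma 5.1, it suffices to split the rest into semialgebraic sets, each having codimension at least $j$ and satisfying $\mu\ge m-j$ for some $j$.

If there is no degenerate vertex, take $U=\operatorname{im}M$ and $j=0$. If there is exactly one, with support $\sigma$ of size $m-j$, take $U=MR^\sigma$. One column of $\bar A$ then lies in the span of $m-j-1$ others, which is a condition of codimension at least $j$.

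Suppose there are two degenerate supports $\sigma_1,\sigma_2$, of sizes $m-j_1$ and $m-j_2$. Choose $i_1\in\sigma_1\setminus\sigma_2$ and $i_2\in\sigma_2\setminus\sigma_1$. Express column $i_l$ as a linear combination of the other columns in $\sigma_l$, and leave all remaining columns free. This covers the matrices in question by a polynomial parametrization with $(m-1)n-j_1-j_2$ parameters. We may therefore assume that all degenerate supports have size $m-1$. The codimension is at least two, and we must show $\mu\ge m-2$. There are two cases.

*Case 1: some two degenerate supports $\sigma_1,\sigma_2$ share at most $m-3$ indices.* Let $\tau$ be any other set of $m-1$ indices. We claim that $\det\bar A_\tau$ is not identically zero on the parametrization.

For each $i_l\in\tau$, set column $i_l$ equal to a column $i_l'\in\sigma_l\setminus\tau$. If both choices are needed, they can be made distinct. Otherwise $\sigma_1\setminus\tau=\sigma_2\setminus\tau$ would be a singleton, which gives $|\sigma_1\cap\sigma_2|\ge m-2$. Now $\bar A_\tau$ consists of distinct free columns, and the claim follows.

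Outside codimension three, then, $\sigma_1$ and $\sigma_2$ are the only dependent sets of size $m-1$. Hence they are the only degenerate supports, and their columns span different hyperplanes. Take $U=MR^{\sigma_1}\cap MR^{\sigma_2}$.

*Case 2: any two degenerate supports share $m-2$ indices.* Three such sets either have $m-2$ indices in common or lie in one set of size $m$. The first alternative puts three columns in the span of $m-2$ others, which has codimension at least three.

In the second alternative, the $m$ columns have rank $m-2$. Their nonnegative dependencies form a pointed cone of dimension at most two, which cannot have three extreme rays. So this alternative does not occur.

We are left with exactly two degenerate supports, and we take $U=MR^{\sigma_1\cap\sigma_2}$. □

**Lemma 5.5** *If $d=2$, there is a safe $C^\infty$ map $u$ with $\dim Z(u)\le E$.*

*Proof.* Again use $Q$ from Lemma 5.3. Identify $P(M)$, for $M\in G_1$, with a polygon $\{z\mid 1+a_i^Tz\ge0\}$. The points having two blocks of positive corank form a set of dimension at most $m-2<E$, by (5.2). Discard them. Then $\kappa=\nu+1$, where $\nu$ is the number of indices with $a_i=0$.

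Call an edge simple if exactly one constraint vanishes on all of it. Let $k$ be the number of simple edges and $p$ the number of touching constraints. We claim that the set with given $(p,k,\nu)$ has codimension at least $p-k+2\nu$.

We can count in $\pi^{-1}(G_1)$. Choose one constraint for each edge. Every further constraint containing an edge imposes two conditions, so an edge with $q\ge2$ constraints contributes $2(q-1)\ge q$. A constraint touching only at a vertex imposes one condition. Each $a_i=0$ imposes two. This proves the claim. By (5.1) and Lemma 5.1, it now suffices to show
$$\mu\ge m-(p-k).$$

If $k\le2$, let $\sigma$ be the set of constraints that do not touch. It lies in every vertex support, so $MR^\sigma$ is a local family. Its dimension is $m+2-p$, which is enough.

If $k\ge3$, delete the relative interiors of the simple edges from the boundary. This leaves $k$ arcs, some possibly single points. Let $T_l$ be the set of constraints that vanish somewhere on arc $l$, and let $\sigma_l$ be its complement. Every vertex support contains some $\sigma_l$. Put $U=\bigcap_lMR^{\sigma_l}$.

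The orthogonal complement of $MR^{\sigma_l}$ in $\operatorname{im}M$ is
$$V_l=\Big\{y\in R^{T_l}\ \Big|\ \sum_iy_ia_i=0\Big\},$$
which has dimension $|T_l|-2$. The constraint of a simple edge belongs to two sets $T_l$, and every other touching constraint belongs to one. Hence $\sum_l\dim V_l=p-k$.

We show that the sum of the $V_l$ is direct. Suppose $\sum_ly^l=0$ with $y^l\in V_l$. Then $y^l$ is supported on the two simple edges adjacent to arc $l$. If $y^l\ne0$, both entries are nonzero, the two edges are parallel, and the vector of the next arc is also nonzero. Going around the polygon would give $k\ge3$ parallel edges, which is impossible.

The intersection defining $U$ is therefore transversal. So $U$ is a local family of dimension $m-(p-k)$. □

We can now combine the lower bounds with the constructions.

**Theorem 5.6** *Let $2\le m\le n-2$. The minimum of $\dim\Sigma(v)$ over solvers $v$ on $G(n,m)$ is:*

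*(i) $D$, among $C^1$ fields with regular stationary set;*

*(ii) $\max\{E,D-2\}$, among real-analytic fields, and also among polynomial fields;*

*(iii) $\max\{E,D-3\}$ if $\min\{m,n-m\}\ge3$, and $E$ if $\min\{m,n-m\}=2$, among $C^1$ fields, and also among $C^\infty$ fields.*

*The minima over faithful fields are the same.*

*Proof.* Theorem 4.3 gives all the lower bounds for faithful fields. The field $h$ attains (i).

For the other cases use (2.2). Duality identifies $G_0$ with the manifold $G_1$ of $G(n,d)$, and $D=\max\{\dim G_0,\dim G_1\}$. For (ii), take $u$ and $u^*$ from Lemma 5.2. For (iii) with $m,d\ge3$, take both from Lemma 5.4.

In the remaining case we may assume $d=2$. Take $u$ from Lemma 5.5 and $u^*$ from Lemma 5.2. Since $\dim G_0=E+1$, both $Z(u)$ and $Z(u^*)$ have dimension at most $E$. □

**Remark 5.7** *Multiplying $u$ and $u^*$ by a constant in $(0,1]$ keeps them safe and does not change $Z(u)$ or $Z(u^*)$. Thus the minima are attained arbitrarily close to $h$ in the $C^\infty$ topology.*

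## 6 Further questions

### 6.1 Less regular equations

Lemma 3.1 uses the continuity of the first derivatives of the field. Cross-ratios are not preserved by bi-Lipschitz maps, so our argument does not extend to Lipschitz fields. Is there a Lipschitz field with the attraction regions $\mathcal R_B$ and finitely many stationary points?

### 6.2 Solutions on the boundaries

Every solution of $M'=h(M)$ converges [10, Theorem 3.4]. For the fields of Section 5, we have proved convergence only on the union of the regions $\mathcal R_B$. The lower bounds remain valid if convergence is required from every starting point. We do not know whether the values in Theorem 5.6 (ii) and (iii) are still attained under that requirement.
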